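# Strong stability of local minimizers in $C^{1,1}$ programs: a short proof by exact penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric nonlinear programs whose data are $C^{1,1}$ in the decision variable and, together with their gradients, jointly continuous. Klatte, Kummer and Walzebok proved that a stationary solution satisfying the Mangasarian-Fromovitz CQ and a uniform strong second-order condition is a strongly stable local minimizer with uniform quadratic growth. We give a short, self-contained proof, with the same growth constant and for an arbitrary metric space of parameters. The growth inequality is established for an exact penalty function, at infeasible as well as feasible points. Existence, uniqueness and continuity of the perturbed solution then follow by minimizing this function over a fixed ball. Only compactness and elementary calculus are used.

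**Key words.** Strongly stable stationary solution, programs with $C^{1,1}$ data, Mangasarian-Fromovitz CQ, exact penalty function, uniform quadratic growth

## 1. Introduction

Continuation and decomposition methods need solutions that survive small changes of the data, remain locally unique and move continuously. Klatte, Kummer and Walzebok [11, Theorem 3.7] gave a sufficient condition for this behavior that does not require second derivatives. The purpose of this note is to prove their theorem by elementary means.

Let $T$ be a metric space, $Q\subset\mathbb R^n$ an open set, and $f_0,\dots,f_m:Q\times T\to\mathbb R$. With $I_1=\{1,\dots,p\}$ and $I_2=\{p+1,\dots,m\}$, we study

$$P(t):\qquad \min_x\{f_0(x,t)\mid x\in M(t)\},\qquad t\in T,$$

$$M(t):=\{x\in Q\mid f_i(x,t)=0\ (i\in I_1),\ \ f_j(x,t)\le 0\ (j\in I_2)\}.$$

Our standing assumption is that, for $i=0,\dots,m$,

$$f_i(\cdot,t)\text{ is differentiable for each }t,\text{ and }f_i,\ D_xf_i\text{ are continuous on }Q\times T.\tag{1.1}$$

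Put $f=(f_1,\dots,f_m)^T$ and $l(x,u,t)=f_0(x,t)+u^Tf(x,t)$. We write $u\in LM(x,t)$ if

$$x\in M(t),\qquad D_xl(x,u,t)=0,\qquad u_j\ge0,\quad u_jf_j(x,t)=0\quad(j\in I_2).\tag{1.2}$$

The set $S(t)$ of *stationary solutions* consists of all $x$ with $LM(x,t)\ne\emptyset$. Following [12] and [11], we call $x^0\in S(t^0)$ *strongly stable* if there is $r>0$ with the following property. For each $r'\in(0,r]$ and all $t$ in some neighborhood of $t^0$, the set $S(t)\cap B(x^0,r)$ consists of exactly one point, and this point lies in $B(x^0,r')$.

Kojima [12] studied strong stability for $C^2$ data by degree theory. Its relation to uniform quadratic growth is treated by Bonnans and Shapiro [2], and the nonsmooth theory by Klatte and Kummer [10]. Recently, Benko and Rockafellar [1] obtained continuous, locally unique minimizers from strong variational sufficiency and a constraint qualification, using the theory of prox-regular functions. The proof in [11] establishes growth on the feasible set. It imports the existence of perturbed solutions from the stability theory of Robinson [15, 16] and Klatte [9].

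We prove the growth inequality for an exact penalty function instead, and this makes the stability theory unnecessary. The individual devices are classical:

- Han and Mangasarian [8] showed, for a fixed $C^2$ program, that second-order sufficiency gives a local minimizer of the penalty function once the penalty parameter exceeds the dual norm of a multiplier. Burke [3] develops optimality theory from this viewpoint.
- Lemma 2.1 is the usual normalization argument for bounded multipliers, cf. Gauvin [5] and Robinson [15].
- Lemma 2.2 combines McShane's penalty proof of the multiplier rule [14] with a standard smoothing. It also uses the known absence of infeasible critical points of the penalty function under the CQ, cf. Dolgopolik [4].
- The passage to a limiting direction in Lemma 3.2 goes back to Robinson [15] and is also used in [11, Lemma 3.4].

Our contribution is to combine these devices so that one inequality, uniform in $t$, yields all assertions of the theorem. None of the cited results is assumed in the proof.

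Section 2 contains two first-order lemmas. Section 3 gives the growth inequality and the theorem. Section 4 compares the proof with the original one and records two by-products.

The norm $\|\cdot\|$ is Euclidean, and $B(y,r)$ is the closed ball with center $y$ and radius $r$, in $\mathbb R^n$ or in $T$. For real $b$ we put $b^+=\max\{b,0\}$ and $b^-=\max\{-b,0\}$. The constraint violation is measured by

$$g:=(f_1,\dots,f_p,f_{p+1}^+,\dots,f_m^+)^T,$$

so that $x\in M(t)$ if and only if $g(x,t)=0$.

## 2. Existence of stationary solutions under the Mangasarian-Fromovitz Constraint Qualification

In this section we assume (1.1) and fix $t^0\in T$ and $x^0\in M(t^0)$. We suppose that $x^0$ satisfies the *Mangasarian-Fromovitz CQ*:

(a) the vectors $D_xf_i(x^0,t^0)$, $i\in I_1$, are linearly independent;

(b) there is a vector $d$ with $d^TD_xf_i(x^0,t^0)=0$ for $i\in I_1$, and $d^TD_xf_j(x^0,t^0)<0$ for all $j\in I_2$ with $f_j(x^0,t^0)=0$.

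It is convenient to drop feasibility from (1.2). Let $\Gamma$ be the set of all $(x,u,t)\in Q\times\mathbb R^m\times T$ such that

$$D_xl(x,u,t)=0,\qquad u_j\ge0,\quad u_jf_j(x,t)\ge0\quad(j\in I_2).$$

By (1.1), $\Gamma$ is closed in $Q\times\mathbb R^m\times T$. For $x\in M(t)$, the statements $(x,u,t)\in\Gamma$ and $u\in LM(x,t)$ are equivalent.

**Lemma 2.1.** *There are $\rho\ge1$ and neighborhoods $V_0\subset Q$ of $x^0$ and $U_0$ of $t^0$ such that*

$$\|u\|\le\rho-1\qquad\text{whenever }(x,u,t)\in\Gamma,\ x\in V_0,\ t\in U_0.\tag{2.1}$$

*Proof.* Otherwise there are $(x^k,u^k,t^k)\in\Gamma$ with $(x^k,t^k)\to(x^0,t^0)$, $\|u^k\|\to\infty$ and $u^k/\|u^k\|\to v\neq0$. Dividing the conditions that define $\Gamma$ by $\|u^k\|$ and passing to the limit gives

$$\sum_{i=1}^m v_iD_xf_i(x^0,t^0)=0,\qquad v_j\ge0,\quad v_jf_j(x^0,t^0)\ge0\quad(j\in I_2).$$

Thus $v_j=0$ for the inactive inequalities. Taking the scalar product with $d$ gives $v_j=0$ for the active ones. Now (a) forces $v=0$, a contradiction. //

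We keep $\rho$, $V_0$ and $U_0$ fixed and define the penalty function

$$\Phi(x,t):=f_0(x,t)+\rho\,\|g(x,t)\|.$$

It is continuous on $Q\times T$ and equals $f_0(x,t)$ when $x\in M(t)$.

**Lemma 2.2.** *Let $X\subset V_0$ be a closed ball and let $t\in U_0$. If all minimizers of $\Phi(\cdot,t)$ on $X$ are interior points of $X$, then one of them belongs to $S(t)$.*

*Proof.* Since $b\mapsto(b^+)^2$ is $C^1$ with derivative $2b^+$, the functions

$$\Phi_k(x):=f_0(x,t)+\rho\sqrt{k^{-2}+\|g(x,t)\|^2}$$

are $C^1$. They converge uniformly to $\Phi(\cdot,t)$. Let $y^k$ minimize $\Phi_k$ on $X$. Along a subsequence, $y^k$ converges to a point $y$, which minimizes $\Phi(\cdot,t)$ on $X$. Hence $y^k$ is an interior point for large $k$, and $D\Phi_k(y^k)=0$. This gives

$$(y^k,u^k,t)\in\Gamma\qquad\text{with}\qquad u^k:=\frac{\rho\,g(y^k,t)}{\sqrt{k^{-2}+\|g(y^k,t)\|^2}}.$$

If $g(y,t)\ne0$, then $\|u^k\|\to\rho$, contrary to (2.1). So $y\in M(t)$. The bounded sequence $\{u^k\}$ has an accumulation point $u$, and $(y,u,t)\in\Gamma$. Therefore $y\in S(t)$. //

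## 3. Quadratic growth of the penalty function and strong stability

From now on we also assume that, for $i=0,\dots,m$ and each $t\in T$,

$$D_xf_i(\cdot,t)\text{ is locally Lipschitzian on }Q.\tag{3.1}$$

The Lipschitz constants need not be bounded in $t$. For a locally Lipschitzian mapping $G$, the set-valued directional derivative $\Delta G(x;h)$ of [13] consists of all limits of

$$\lambda_k^{-1}\big(G(x^k+\lambda_kh)-G(x^k)\big)\qquad\text{with }x^k\to x,\ \lambda_k\downarrow0.$$

Given $x^0\in S(t^0)$ and $u^0\in LM(x^0,t^0)$, put

$$I^+(u^0):=I_1\cup\{j\in I_2\mid u^0_j>0\},$$

$$W^+(u^0):=\{h\in\mathbb R^n\mid h^TD_xf_i(x^0,t^0)=0\ \text{ for all }i\in I^+(u^0)\}.$$

**Condition 3.1** (with modulus $c>0$). For each $u^0\in LM(x^0,t^0)$ there are neighborhoods $V\subset Q$, $N$, $U$ of $x^0$, $u^0$, $t^0$, and an open set $W$ containing the unit vectors of $W^+(u^0)$, such that

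$$h^Tw\ge c\quad\text{for all }(x,u,t,h)\in V\times N\times U\times W\text{ and all }w\in\Delta(D_xl(\cdot,u,t))(x;h).\tag{3.2}$$

Condition 3.3 of [11] requires (3.2) with sets $V,N,U,W$ that serve all $u^0\in LM(x^0,t^0)$ at once (cf. [11, §4.1]). It therefore implies Condition 3.1 with the same modulus.

We need (3.2) only along segments. Let $(u,t,h)\in N\times U\times W$, let the segment from $z$ to $z+sh$, $s>0$, lie in $V$, and suppose that $D_xl(z,u,t)=0$. The curve $\gamma(\sigma)=D_xl(z+\sigma h,u,t)$ is Lipschitzian on $[0,s]$, hence absolutely continuous. Wherever $\gamma'(\sigma)$ exists, it belongs to $\Delta(D_xl(\cdot,u,t))(z+\sigma h;h)$ by definition. So $h^T\gamma'\ge c$ almost everywhere, and $\gamma(0)=0$ gives $h^T\gamma(\sigma)\ge c\sigma$. A second integration yields

$$l(z+sh,u,t)-l(z,u,t)\ge\tfrac c2\,s^2.\tag{3.3}$$

In the next lemma the point $x$ is not required to be feasible.

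**Lemma 3.2.** *Assume (1.1) and (3.1). Let $x^0\in S(t^0)$ satisfy the Mangasarian-Fromovitz CQ and Condition 3.1 with modulus $c$. Then there are $r,\alpha>0$ such that $X:=B(x^0,2r)\subset V_0$, $B(t^0,\alpha)\subset U_0$, and*

$$\Phi(x,t)\ge\Phi(z,t)+\tfrac c2\|x-z\|^2\qquad\text{for all }t\in B(t^0,\alpha),\ z\in S(t)\cap X,\ x\in X.\tag{3.4}$$

*Proof.* If not, there are $t^k\to t^0$, $x^k\to x^0$ and $z^k\to x^0$, with $z^k\in S(t^k)$, that violate the inequality. Write $x^k=z^k+s_kh^k$ with $s_k>0$ and $\|h^k\|=1$, and choose $u^k\in LM(z^k,t^k)$. By (2.1) we may assume that $\|u^k\|\le\rho-1$, $u^k\to u^0\in LM(x^0,t^0)$ and $h^k\to h$.

Since $\Phi(z^k,t^k)=l(z^k,u^k,t^k)$, the violation of (3.4) reads

$$A_k+E_k<\tfrac c2\,s_k^2,\tag{3.5}$$

where

$$A_k:=l(x^k,u^k,t^k)-l(z^k,u^k,t^k),\qquad E_k:=\Phi(x^k,t^k)-l(x^k,u^k,t^k).$$

Use $f_j=g_j-f_j^-$ for $j\in I_2$ and the Cauchy-Schwarz inequality. With all functions evaluated at $(x^k,t^k)$, we get

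$$E_k=\rho\|g\|-(u^k)^Tg+\sum_{j\in I_2}u_j^kf_j^-\ \ge\ \|g\|+\sum_{j\in I_2}u_j^kf_j^-\ \ge\ 0.\tag{3.6}$$

By the mean value theorem and (1.1), $A_k/s_k\to h^TD_xl(x^0,u^0,t^0)=0$. Hence (3.5) and (3.6) give $E_k/s_k\to0$.

Let $i\in I^+(u^0)$. If $i\in I_2$, then $u_i^k\to u_i^0>0$. So in either case (3.6) shows that $f_i(x^k,t^k)/s_k\to0$, and (1.2) shows that $f_i(z^k,t^k)=0$ for large $k$. By the mean value theorem again,

$$h^TD_xf_i(x^0,t^0)=\lim_{k\to\infty}\frac{f_i(x^k,t^k)-f_i(z^k,t^k)}{s_k}=0.$$

Thus $h$ is a unit vector of $W^+(u^0)$. Take the sets $V,N,U,W$ that belong to $u^0$. For large $k$ we have $(u^k,t^k,h^k)\in N\times U\times W$, and the segment from $z^k$ to $x^k$ lies in $V$. Then (3.3) gives $A_k\ge\frac c2s_k^2$. Since $E_k\ge0$, this contradicts (3.5). //

**Theorem 3.3** (Klatte, Kummer and Walzebok [11, Theorem 3.7]). *Assume (1.1) and (3.1). Let $x^0\in S(t^0)$ satisfy the Mangasarian-Fromovitz CQ and Condition 3.1 with modulus $c>0$. Then*

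(1) *$x^0$ is strongly stable.*

*Moreover, there are $r,a>0$ and a mapping $x(\cdot):T\to\mathbb R^n$ such that, for each $t\in B(t^0,a)$, we have $S(t)\cap B(x^0,r)=\{x(t)\}$ and*

(2) *$f_0(x,t)-f_0(x(t),t)\ge\frac c2\|x-x(t)\|^2$ for all $x\in M(t)\cap B(x(t),r)$,*

(3) *$x(t)$ is a local minimizer and a strongly stable stationary solution of $P(t)$.*

*Proof.* Take $r$, $\alpha$ and $X$ from Lemma 3.2, and put

$$\omega(t,t'):=\max_{x\in X}|\Phi(x,t)-\Phi(x,t')|.$$

As $\Phi$ is continuous and $X$ is compact, $\omega(t,t')\to0$ when $t\to t'$. Let $t,t'\in B(t^0,\alpha)$, let $y$ minimize $\Phi(\cdot,t)$ on $X$, and let $z\in S(t')\cap X$. Then (3.4) gives

$$\tfrac c2\|y-z\|^2\le\Phi(y,t')-\Phi(z,t')\le\Phi(y,t)-\Phi(z,t)+2\omega(t,t')\le2\omega(t,t').\tag{3.7}$$

Choose $a\in(0,\alpha/2]$ such that $4\omega(t,t^0)\le cr^2$ for all $t\in B(t^0,2a)$, and fix such a $t$. By (3.7) with $(z,t')=(x^0,t^0)$, all minimizers of $\Phi(\cdot,t)$ on $X$ lie in $B(x^0,r)$, which is in the interior of $X$. By Lemma 2.2, one of them is stationary; call it $x(t)$. By (3.7) with $t'=t$, every $z\in S(t)\cap X$ equals $x(t)$. Thus

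$$S(t)\cap X=\{x(t)\}\quad\text{and}\quad x(t)\in B(x^0,r)\qquad\text{for all }t\in B(t^0,2a).\tag{3.8}$$

For all other $t$, put $x(t)=x^0$.

Since $B(x(t),r)\subset X$ and $\Phi(\cdot,t)=f_0(\cdot,t)$ on $M(t)$, assertion (2) is a special case of (3.4). In particular, $x(t)$ is a local minimizer of $P(t)$.

Finally, (3.7) with $y=x(t)$ and $z=x(t')$ shows that $x(\cdot)$ is continuous on $B(t^0,2a)$. Let $t'\in B(t^0,a)$. Then $B(t',a)\subset B(t^0,2a)$ and $B(x(t'),r)\subset X$, so continuity and (3.8) show that $x(t')$ is strongly stable. This proves (3), and the case $t'=t^0$ is (1). //

## 4. A discussion of the proof

**4.1.** The proof in [11] rests on four results from elsewhere:

- Robinson's theorem on the persistence of the CQ and the upper semicontinuity of stationary solutions and multipliers;
- the persistence theorem for strict local minimizers, which depends on the stability of the feasible set;
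- the multiplier rule;
- Kummer's Taylor formula for $\Delta$.

It also needs a separate sufficient optimality theorem for $P(t^0)$ and a separate theorem on the persistence of strong stability [11, Theorems 3.5 and 2.4].

Here the CQ is used once, for the bound (2.1). The minimization takes place over a ball that does not depend on $t$, so no feasible point of $P(t)$ has to be constructed in advance. Feasibility and a multiplier come out of Lemma 2.2 together. The Taylor formula is replaced by the two integrations leading to (3.3). Localization, uniqueness and continuity are three instances of the single estimate (3.7).

**4.2.** Under the assumptions of Theorem 3.3, (3.7) also gives a modulus of continuity. For $t,t'\in B(t^0,2a)$,

$$\|x(t)-x(t')\|^2\le\frac4c\,\max_{x\in X}\Big(|f_0(x,t)-f_0(x,t')|+\rho\,\|f(x,t)-f(x,t')\|\Big).$$

If, in addition, the functions $f_i(x,\cdot)$ are Lipschitzian near $t^0$ uniformly in $x\in X$, then $x(\cdot)$ is Hölder continuous near $t^0$ with exponent $1/2$. For twice differentiable data, estimates of this order are known; see Gfrerer [6] and Gfrerer and Klatte [7].

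**4.3.** Assumption (3.1) was used only to derive (3.3). It can be omitted if (3.2) is replaced by

$$\limsup_{\lambda\downarrow0}\ \lambda^{-1}h^T\big(D_xl(x+\lambda h,u,t)-D_xl(x,u,t)\big)\ge c\qquad\text{on }V\times N\times U\times W.$$

Indeed, the continuous function $\sigma\mapsto h^T\gamma(\sigma)-c\sigma$ then has a nonnegative upper right Dini derivative on $[0,s)$. It is therefore nondecreasing, and (3.3) follows as before. So Theorem 3.3 holds under (1.1), the Mangasarian-Fromovitz CQ and this version of Condition 3.1.
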